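# Nonmonotone Equilibrium Problems in Hilbert Spaces: An Exact Existence Threshold and its Surjectivity Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem, Kassay and Sosa proved that a finite dimensional equilibrium problem, whose bifunction is separately semicontinuous and pseudo-convex in its second argument, is solvable under a weak coercivity condition. No monotonicity is needed. We extend this theorem to Hilbert spaces, with semicontinuity understood in the norm topology. We add two conditions on sequences which converge weakly but not strongly, both void in finite dimension: a contraction condition with ratio $\kappa<1$, and a local condition of Hölder type with exponent $\beta\in(0,1]$. Solutions exist if $\kappa<2\sqrt\beta/(1+\beta)$, and an example in $\ell_2$ shows that this bound is exact. Quasi-monotone and Brezis pseudo-monotone bifunctions belong to the case $\kappa=0$. We deduce that $T+\lambda I$ is onto for all $\lambda>0$ when $T$ is an everywhere defined, convex-valued, demiclosed, pre-monotone operator satisfying two analogous conditions, with the same exact bound.

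*Keywords:* Equilibrium problems, coercivity, pre-monotone operators, surjectivity, noncompactness

*2020 Mathematics Subject Classification:* 90C47, 49J35, 47H05, 47J20

## 1. Introduction

Throughout the paper $H$ is a real Hilbert space, $K$ is a nonempty closed convex subset of $H$, and $f:K\times K\to\mathbb R$ has the following properties:

P1: $f$ vanishes on the diagonal of $K\times K$.

P2: For each $y\in K$, the function $f(\cdot,y)$ is upper semicontinuous.

P3: For each $x\in K$, the function $f(x,\cdot)$ is lower semicontinuous and pseudo-convex.

Semicontinuity refers to the norm topology. As in [14], a function $h$ is called *pseudo-convex* if $h(z)\ge h(x)$ implies $h(z)\le h(y)$ for every $z$ in the open segment between $x$ and $y$. Such a function is quasi-convex.

A solution of the equilibrium problem $\mathrm{EP}(f,K)$ is a point $x\in K$ with $f(x,y)\ge0$ for every $y\in K$, and $S(f,K)$ stands for the solution set. See [4] for the many problems which fit this format.

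Ky Fan [12] settled the case of compact $K$. For unbounded $K$, Iusem, Kassay and Sosa [14] used the following condition, whose label we keep:

P5": Whenever $\{x^k\}\subset K$ and $\|x^k\|\to\infty$, one can find $u^k\in K$ with $\|u^k\|<\|x^k\|$ and $f(x^k,u^k)\le0$ for all large $k$.

Their Theorem 2.4 says that P1–P3 and P5" imply $S(f,K)\neq\emptyset$ when $H=\mathbb R^n$. From it they derived a finite dimensional version of Minty's theorem [18] for pre-monotone operators [14, Theorem 4.2]. Related coercivity conditions are studied in [9] and [17], and pre-monotone operators in [1] and [2].

Neither theorem holds verbatim in infinite dimension, because of fixed point free maps like Kakutani's [16]. The usual remedies are generalized monotonicity [3], [9], [15], semicontinuity with respect to the weak topology or a transfer version of it [11], and pseudo-monotonicity in the sense of Brezis [5], [6]. For operators one also has condition $(S)_+$ (see [8]) and condition (M) [5]. The recent surjectivity theorem of Brito, Lara and Yuan [7] likewise assumes compactness, weak-to-norm semicontinuity or condition (M). The spectral theory of Furi, Martelli and Vignoli [13], built on Darbo's theorem [10], goes in another direction. It yields surjectivity by continuation for single-valued maps which are Lipschitz with respect to a measure of noncompactness.

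Our starting point is that a sequence in $H$ can lose compactness in two ways: it can go to infinity, or it can converge only weakly. Condition P5" deals with the first, by asking that $x^k$ be dominated by a point closer to the origin. For the second we ask that $x^k$ be dominated by a point closer to the weak limit, by a factor $\kappa<1$. Quasi-monotonicity and Brezis pseudo-monotonicity both correspond to $\kappa=0$. We determine how large $\kappa$ may be. Under P1–P3, P5" and a local condition of Hölder type with exponent $\beta\in(0,1]$, solutions exist as soon as $\kappa$ is smaller than
$$c_\beta:=\frac{2\sqrt\beta}{1+\beta},\tag{1}$$
and they may fail to exist when $\kappa=c_\beta$.

The paper is arranged as follows. Section 2 contains the existence theorem, which reduces to [14, Theorem 2.4] when $H=\mathbb R^n$. In Section 3 we deduce the corresponding extension of [14, Theorem 4.2]. In Section 4 we show that $c_\beta$ is optimal in both results, and we exhibit operators which satisfy our assumptions but none of the operator conditions listed above. Section 5 collects some final remarks.

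We close this section with some notation. $B(z,\delta)$ is a closed ball and $\rightharpoonup$ denotes weak convergence. For a finite dimensional subspace $E$, $P_E$ is the orthogonal projection onto $E$ and $Q_E=I-P_E$. The domain and graph of $T:H\to\mathcal P(H)$ are $D(T)$ and $G(T)$. We call $T$ *demiclosed* if $(x^k,u^k)\in G(T)$, $x^k\to x$ and $u^k\rightharpoonup u$ imply $u\in T(x)$. Following [14], $T$ is *pre-monotone* if, for some function $\sigma:D(T)\to\mathbb R_+$,
$$\langle u-v,x-y\rangle\ge-\sigma(y)\|x-y\|\qquad\forall\,(x,u),(y,v)\in G(T).\tag{2}$$

## 2. An existence result for equilibrium problems in Hilbert spaces

The only fixed point principle we need is Ky Fan's inequality.

**Lemma 2.1.** *Under* P1–P3*, for every nonempty compact convex $C\subset K$ there is $x\in C$ with $f(x,y)\ge0$ for all $y\in C$.*

**Proof.** This is a special case of the minimax inequality of [12]. □

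For $x\in K$ put
$$L(x)=\{y\in K:f(x,y)\le0\},\qquad L^<(x)=\{y\in K:f(x,y)<0\},$$
$$W(x)=\{w\in H:\|w\|=1,\ \langle w,y-x\rangle\ge0\ \ \forall y\in L(x)\}.$$
The set $L(x)$ contains $x$ and is closed and convex, hence weakly closed. Pseudo-convexity gives
$$u\in L(x),\ y\in L^<(x),\ 0<t\le1\quad\Longrightarrow\quad(1-t)u+ty\in L^<(x).\tag{3}$$

We say that $\{x^k\}$ *drifts* to $x$ if $x^k\rightharpoonup x$ and $\liminf\|x^k-x\|>0$. The *defect* of such a sequence is $r=\limsup\|x^k-x\|$.

Fix $\beta\in(0,1]$ and a nondecreasing function $\kappa:(0,\infty)\to[0,1)$, for instance a constant. Our new conditions are the following.

P6: If $\{x^k\}\subset K$ drifts to $x\notin S(f,K)$ and $\|x^k-x\|\to r$, then there are $u^k\in K$ such that $f(x^k,u^k)\le0$ for large $k$, $u^k\rightharpoonup x$, and $\limsup\|u^k-x\|\le\kappa(r)r$.

P6': If $\{x^k\}\subset K$ drifts to $x\notin S(f,K)$ and $\|x^k-x\|\to r$, and if $w^k\in W(x^k)$, $w^k\rightharpoonup w$ and $\|w^k-w\|\to s$, then $\limsup\langle w^k,x^k-x\rangle\le\kappa(r)rs$.

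P7: For each $z\in K\setminus S(f,K)$ there are $M,\delta>0$ with this property: if $\{x^k\}\subset K\cap B(z,\delta)$ drifts to $x$ with defect $r$, then some finite subset of $K\cap B(x,Mr^{1+\beta})$ meets $L(x^k)$ for all large $k$.

No sequence drifts in $\mathbb R^n$, so all three conditions hold there with $\kappa\equiv0$ and any $\beta$. Condition P6' is a dual form of P6 and is implied by it, because for large $k$
$$\langle w^k,x^k-x\rangle\le\langle w^k,u^k-x\rangle=\langle w^k-w,u^k-x\rangle+o(1).$$

We first relate these conditions to familiar ones. Recall that $f$ is *quasi-monotone* if $f(x,y)>0$ implies $f(y,x)\le0$. It is *Brezis pseudo-monotone* if $x^k\rightharpoonup x$ and $\liminf f(x^k,x)\ge0$ imply $\limsup f(x^k,y)\le f(x,y)$ for all $y\in K$. The latter holds in particular when each $f(\cdot,y)$ is weakly upper semicontinuous.

**Proposition 2.2.** *Assume* P1–P3.

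i) *If $f$ is quasi-monotone or Brezis pseudo-monotone, then* P6 *holds with $\kappa\equiv0$, and* P7 *holds for every $\beta$.*

ii) *Suppose that each $f(x,\cdot)$ is convex, and that for each $z\in K$ there are $\ell,\delta>0$ such that $\limsup f(x^k,x)\le\ell r^{1+\beta}$ whenever $\{x^k\}\subset K\cap B(z,\delta)$ drifts to $x$ with defect $r$. Then* P7 *holds.*

**Proof.** i) Let $x^k\rightharpoonup x\notin S(f,K)$. Take $y\in L^<(x)$ and $v=x+t(y-x)$, with $t\in(0,1)$ so small that $f(v,y)<0$, which is possible by P2. We claim that $\{x,v\}$ meets $L(x^k)$ for large $k$.

In the quasi-monotone case we argue as in Minty's lemma. If $x\in L(v)$, then (3) gives $f(v,v)<0$, contrary to P1. So $x$ lies outside the weakly closed set $L(v)$. Hence $f(v,x^k)>0$, and $f(x^k,v)\le0$, for large $k$.

In the other case, suppose that $f(x^k,x)>0$ and $f(x^k,v)>0$ along a subsequence. Then $f(x,v)\ge0$, contrary to (3). This proves the claim.

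Since $t$ can be arbitrarily small, the projections $u^k$ of $x$ onto $L(x^k)$ converge to $x$, which gives P6. The claim also gives P7, because $S(f,K)$ is closed and so $B(z,\delta)$ can be taken disjoint from it.

ii) Let $z\in K\setminus S(f,K)$ and $y\in L^<(z)$. Choose $c>0$ and reduce $\delta$ so that $f(\cdot,y)\le-c$ on $K\cap B(z,\delta)$ and $2\ell(2\delta)^{1+\beta}\le c$. For a sequence as in P7, let $t=2\ell r^{1+\beta}/c\in(0,1]$ and $v=x+t(y-x)$. By convexity,
$$\limsup f(x^k,v)\le\ell r^{1+\beta}-tc<0.$$
Thus P7 holds with the set $\{v\}$ and $M=2\ell(\|y-z\|+\delta)/c$. □

The next two lemmas turn P7 and P6' into statements about finite dimensional subspaces. Both use the fact that, if $z^k\rightharpoonup z$ and $\dim E<\infty$, then
$$\|z^k-z\|^2=\|Q_Ez^k\|^2-\|Q_Ez\|^2+o(1).\tag{4}$$

For an integer $n\ge1$, let $K_n$ be the set of points $z\in K$ which have the property in P7 with $M=n$ and $\delta=3/n$. If $z$ has that property with constants $M,\delta$, then $K\cap B(z,\delta/2)\subset K_n$ for $n\ge\max\{M,6/\delta\}$.

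**Lemma 2.3.** *Assume* P1–P3*. Let $E$ be a finite dimensional subspace, $\tau,\varepsilon>0$ and $0<\rho\le1/n$. There is a finite set $V\subset K$ such that, for every $x\in K_n$ with $\|x\|\le1$, $\|Q_Ex\|\le\rho$ and $\operatorname{dist}(x,V)\ge\tau$, there exist $\bar x\in V$ and $v\in V\cap L(x)$ satisfying*
$$\|v-\bar x\|\le n\rho^{1+\beta},\qquad\|P_E(x-\bar x)\|\le\varepsilon,\qquad|\langle Q_E\bar x,x-\bar x\rangle|\le\varepsilon.\tag{5}$$

**Proof.** Fix $\bar x\in K\cap B(0,1)$, and set $D=K\cap B(\bar x,n\rho^{1+\beta})$ and
$$X=\{x\in K_n:\|x\|\le1,\ \|Q_Ex\|\le\rho,\ \|x-\bar x\|\ge\tau\}.$$
We claim that there are a weakly open neighborhood $U_{\bar x}$ of $\bar x$ and a finite set $V_{\bar x}\subset D$ which meets $L(x)$ for all $x\in X\cap U_{\bar x}$.

Suppose not. Then for each weak neighborhood $U$ of $\bar x$ and each $j\ge1$, the relatively weakly open sets $(D\setminus L(x))^j$, with $x\in X\cap U$, cover the weakly compact set $D^j$. So there is a nonempty finite $Y\subset X\cap U$ such that every subset of $D$ with at most $j$ elements misses $L(x)$ for some $x\in Y$. Choose such sets $Y_1,Y_2,\dots$ successively, using at stage $j$ the neighborhood
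$$\{x:|\langle x-\bar x,y-\bar x\rangle|<1/j\quad\forall y\in Y_1\cup\dots\cup Y_{j-1}\}.$$

List the elements of $Y_1,Y_2,\dots$ consecutively as a sequence $\{x^k\}$. It is bounded, and $\langle x^k-\bar x,x^p-\bar x\rangle\to0$ for each fixed $p$, so that $x^k\rightharpoonup\bar x$. Thus it drifts to $\bar x$, and its defect is at most $\rho$ by (4). From some index $k_0$ on, it lies in
$$B(\bar x,3\rho/2)\subset B(x^{k_0},3/n).$$
As $x^{k_0}\in K_n$, some finite subset of $D$ meets $L(x^k)$ for all large $k$. This contradicts the choice of $Y_j$ for large $j$, and the claim follows.

Shrink $U_{\bar x}$ so that the last two inequalities in (5) hold on it. Finitely many sets $U_{\bar x}$ cover the weakly compact set $K\cap B(0,1)$. Let $V$ be the union of the corresponding sets $V_{\bar x}\cup\{\bar x\}$. A point $x$ as in the statement lies in one of these neighborhoods and satisfies $\|x-\bar x\|\ge\tau$, so the claim provides $v$. □

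**Lemma 2.4.** *Assume* P6' *and $S(f,K)=\emptyset$. Let $E$ be a finite dimensional subspace, $V\subset H$ a finite set, and $\tau,\rho,\varepsilon>0$. There is a finite dimensional subspace $F\supset E\cup V$ such that*
$$\langle w,Q_Fx\rangle\le\kappa(\rho)\rho\,\|Q_Ew\|+\varepsilon\tag{6}$$
*whenever $x\in K\cap B(0,1)$, $w\in W(x)$, $\|Q_Ex\|\le\rho$, $\|Q_Fx\|\ge\tau$, and $(Q_E-Q_F)w=\Lambda(Q_E-Q_F)x$ for some $\Lambda\ge0$.*

**Proof.** Suppose that no $F$ works. Start with $F_1=\operatorname{span}(E\cup V)$. Given $F_k$, choose $x^k,w^k,\Lambda_k$ which satisfy the listed conditions for $F=F_k$ but violate (6), and let $F_{k+1}=\operatorname{span}(F_k\cup\{x^k\})$. Passing to a subsequence, assume that
$$x^k\rightharpoonup x,\quad w^k\rightharpoonup w,\quad\|x^k-x\|\to r,\quad\|w^k-w\|\to s,\quad\langle w^k,x^k-x\rangle\to\gamma.$$

The point $x$ belongs to the closure of $\bigcup_kF_k$, so $Q_{F_k}x\to0$. Since $\|Q_{F_k}x^k\|\ge\tau$, we get $r\ge\tau>0$. By (4), $r\le\rho$ and $s\le\liminf\|Q_Ew^k\|$. Condition P6' now gives $\gamma\le\kappa(\rho)\rho s$.

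For $j\le k$ we have $E\subset F_j\subset F_k$, and therefore
$$\langle w^k,(Q_{F_j}-Q_{F_k})x^k\rangle=\Lambda_k\|(Q_{F_j}-Q_{F_k})x^k\|^2\ge0.$$
Combining this with the failure of (6), and letting $k\to\infty$ with $j$ fixed, we obtain
$$\kappa(\rho)\rho s+\varepsilon\le\lim_k\langle w^k,Q_{F_j}x^k\rangle=\gamma+\langle w,Q_{F_j}x\rangle.$$
The last term tends to $0$ as $j\to\infty$, which contradicts the bound on $\gamma$. □

The constant $c_\beta$ enters through the following estimate, a variant of Hardy's classical lemma on integrals against decreasing functions.

**Lemma 2.5.** *Let $E_m\subset E_{m+1}\subset\cdots$ be finite dimensional subspaces, $x\in H$ and $z_l=Q_{E_l}x$. Let $z=\sum_{l\ge m}\mu_lz_l$ be an absolutely convergent series with $\mu_l\ge0$, and let $A\ge0$. If $\langle z,z_l\rangle\le A\|z_l\|^{1+\beta}$ whenever $\mu_l>0$, then*
$$c_\beta\|z\|\le A\|z_m\|^\beta.$$

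**Proof.** Put $t_l=\|z_l\|^2$, and consider in $L^2(0,t_m)$ the functions
$$h=\sum_{l\ge m}\mu_l\mathbf 1_{(0,t_l)},\qquad\psi(t)=\tfrac{1+\beta}2\,t^{(\beta-1)/2}.$$
Since $\langle z_j,z_l\rangle=\min\{t_j,t_l\}$, we have $\|h\|_2=\|z\|$. Also $\int_0^{t_l}\psi=\|z_l\|^{1+\beta}$ and $\|\psi\|_2=\|z_m\|^\beta/c_\beta$. Hence
$$\|z\|^2=\sum_{l\ge m}\mu_l\langle z,z_l\rangle\le A\int_0^{t_m}h\psi\le\frac{A\|z\|\,\|z_m\|^\beta}{c_\beta}.\qquad\square$$

We come to our main result.

**Theorem 2.6.** *Let $H$ be any real Hilbert space. Assume that $f,K$ satisfy* P1–P3, P5", P7*, and either* P6 *or* P6'*. If*
$$\kappa(0^+):=\lim_{r\downarrow0}\kappa(r)<\frac{2\sqrt\beta}{1+\beta},\tag{7}$$
*then $S(f,K)\ne\emptyset$.*

**Proof.** It suffices to treat P6'. Suppose that $S(f,K)=\emptyset$. By P5", for all large $R$ and all $x\in K$ with $\|x\|=R$, the set $L(x)$ contains a point of norm less than $R$. Fix such an $R$ with $K\cap B(0,R)\neq\emptyset$. Replacing $K$, $f$, $\kappa$ by $R^{-1}K$, $f(R\,\cdot,R\,\cdot)$, $\kappa(R\,\cdot)$, we may assume that $R=1$. Fix $\hat x\in K\cap B(0,1)$.

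*Step 1: a chain of subspaces.* By (7), we can choose $\theta\in(0,1)$ and $\eta>0$ so that the nonincreasing sequence $q_m=\theta^{-2}\kappa(\theta^{m-1})+\eta$, $m\ge1$, satisfies
$$q_1<1,\qquad\lim_{m\to\infty}q_m<c_\beta.\tag{8}$$

Put $\tau_m=\theta^m$ and $E_0=\{0\}$. Given $E_{m-1}$, we apply the first two of the preceding three lemmas with $E=E_{m-1}$, $\rho=\tau_{m-1}$ and $\tau=\tau_m$. Let $V_m$ consist of $\hat x$ and the points of the sets provided by Lemma 2.3 for $\varepsilon=\tau_m^3$ and all integers $1\le n\le1/\tau_{m-1}$. Let $E_m\supset E_{m-1}\cup V_m$ be the subspace provided by Lemma 2.4 for $V=V_m$ and $\varepsilon=\eta\tau_m^2$. Write $Q_m=Q_{E_m}$, so that $Q_0=I$.

We will deal with absolutely convergent sums $w=\sum_{l\ge0}\alpha_lQ_lx$ with $\alpha_l\ge0$. Setting $\Lambda_m=\alpha_0+\dots+\alpha_m$, any such sum satisfies
$$(Q_{m-1}-Q_m)w=\Lambda_{m-1}(Q_{m-1}-Q_m)x,\qquad Q_mw=\Lambda_mQ_mx+\sum_{l>m}\alpha_lQ_lx,\tag{9}$$
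$$\Lambda_m\|Q_mx\|^2\le\langle w,Q_mx\rangle\le\|Q_mw\|\,\|Q_mx\|.\tag{10}$$

*Step 2: finite dimensional problems.* Consider the pairs $i=(N,C)$, where $N\ge1$ and $C$ is the convex hull of a finite subset of $K$ containing $V_1\cup\dots\cup V_N$. They are directed by the order of $N$ and inclusion of $C$. The set
$$C_i=\{u\in C:\|Q_lu\|\le\tau_l\ \text{ for }0\le l\le N\}$$
is compact and convex, and contains $\hat x$. By Lemma 2.1 there is $x^i\in C_i$ with $L^<(x^i)\cap C_i=\emptyset$.

Pass to a subnet converging weakly to some $x\in K$. For each $l$ we have $\|Q_lx\|\le\tau_l$ and $P_{E_l}(x^i-x)\to0$, so that $\limsup_i\|x^i-x\|\le2\tau_l$. Thus $x^i\to x$ in norm.

Since $x$ is not a solution, there is $y\in L^<(x)$. By P2 and P7, after discarding initial indices we may assume that $y\in L^<(x^i)\cap C$ and $x^i\in K_n$ for all $i$, with $n$ fixed.

Fix $i$ and let $g(u)=\max_{0\le l\le N}(\|Q_lu\|^2-\tau_l^2)$. If $g(u)<0$ for some $u\in L(x^i)\cap C$, then by (3) the point $(1-t)u+ty$ lies in $L^<(x^i)\cap C_i$ for small $t>0$, which is impossible. Hence $x^i$ minimizes the continuous convex function $g$ on the convex set $L(x^i)\cap C$, and $g(x^i)=0$.

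The optimality condition gives numbers $\alpha_l^i\ge0$, not all zero, such that $\alpha^i_l>0$ only if $\|Q_lx^i\|=\tau_l$, and such that $w^i=\sum_{l=0}^N\alpha_l^iQ_lx^i$ satisfies
$$\langle w^i,u-x^i\rangle\ge0\qquad\forall u\in L(x^i)\cap C.\tag{11}$$
As $\langle w^i,x^i\rangle=\sum_l\alpha_l^i\tau_l^2>0$, we may normalize so that $\|w^i\|=1$. Put $\alpha_l^i=0$ for $l>N$, and denote the partial sums of the multipliers by $\Lambda^i_m$.

*Step 3: convergence of the multipliers.* Take $m_0\ge1$ with $\tau_{m_0-1}\le1/n$. Suppose that $m\ge m_0$ and $\alpha_m^i>0$. Then $m\le N$ and $\operatorname{dist}(x^i,V_m)\ge\|Q_mx^i\|=\tau_m$. So Lemma 2.3 provides $\bar x\in V_m$ and $v\in V_m\cap L(x^i)$ satisfying (5).

Write $\Delta=Q_{m-1}-Q_m$. Since $\bar x\in E_m$,
$$v-x^i=(v-\bar x)+P_{E_{m-1}}(\bar x-x^i)+\Delta(\bar x-x^i)-Q_mx^i.$$
As $v\in C$, we obtain from (11), (5) and (9) that
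$$\langle w^i,Q_mx^i\rangle\le n\tau_{m-1}^{1+\beta}+\tau_m^3+\Lambda^i_{m-1}\langle\Delta x^i,\bar x-x^i\rangle.$$
Here $\Lambda^i_{m-1}\le\Lambda_m^i\le1/\tau_m$ by (10). Moreover $\Delta\bar x=Q_{m-1}\bar x$, so that (5) gives
$$\langle\Delta x^i,\bar x-x^i\rangle=\langle Q_{m-1}\bar x,\bar x-x^i\rangle-\|\Delta(\bar x-x^i)\|^2\le\tau_m^3.$$
With $A_0=n\theta^{-2}+2$, we have shown that
$$\langle w^i,Q_mx^i\rangle\le A_0\tau_m^{1+\beta}\qquad\text{if }m\ge m_0\text{ and }\alpha_m^i>0.\tag{12}$$

By (10) and (12), the number $\|\alpha_m^iQ_mx^i\|=\alpha_m^i\tau_m$ is at most $1$ for all $m$, and at most $A_0\tau_m^\beta$ for $m\ge m_0$. By Tychonoff's theorem, along a further subnet $\alpha_m^i\to\alpha_m$ for every $m$. Since $\sum_m\tau_m^\beta<\infty$, the net $w^i$ converges in norm to the absolutely convergent sum
$$w=\sum_{l\ge0}\alpha_lQ_lx,\qquad\|w\|=1.$$

Put $a_m=\langle w,Q_mx\rangle$. If $\alpha_m>0$, then $\alpha^i_m>0$ for large $i$. Hence $\|Q_mx\|=\tau_m$, and also $a_m\le A_0\tau_m^{1+\beta}$ provided that $m\ge m_0$.

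Every $u\in L^<(x)$ belongs to $L(x^i)\cap C$ for large $i$, by P2. So (11) gives $\langle w,u-x\rangle\ge0$ on $L^<(x)$. This set is dense in $L(x)$ by (3), and we conclude that $w\in W(x)$.

*Step 4: the contradiction.* Let $J=\{m\ge1:\alpha_m>0\}$. If $J$ were empty, then $\|x\|=1$ and $w=x$. Thus $\langle x,u\rangle\ge1$ for all $u\in L(x)$, contrary to the choice of $R$. So $J\neq\emptyset$.

Let $m\in J$ and $0\le j<m$. By (10), $\Lambda_m\le\|Q_mw\|/\tau_m$. Using (9), we get
$$\|Q_jw\|^2\le\|Q_mw\|^2+\Lambda_m^2(\tau_j^2-\tau_m^2)\le\frac{\tau_j^2}{\tau_m^2}\|Q_mw\|^2.$$
For $j=m-1$ and $j=0$, this says that $\|Q_{m-1}w\|\le\theta^{-1}\|Q_mw\|$ and $\tau_m\le\|Q_mw\|$. By (9), the pair $(x,w)$ meets the conditions of Lemma 2.4 with $E=E_{m-1}$ and $F=E_m$. Therefore
$$a_m\le\kappa(\tau_{m-1})\tau_{m-1}\|Q_{m-1}w\|+\eta\tau_m^2\le q_m\tau_m\|Q_mw\|\qquad\forall m\in J.\tag{13}$$

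If $J$ had a largest element $m$, then $Q_mw=\Lambda_mQ_mx\ne0$ and $a_m=\tau_m\|Q_mw\|$. This contradicts (13), because $q_m<1$. So $J$ is infinite.

By (8), there is $m_1\ge m_0$ with $q_{m_1}<c_\beta$. Define
$$J_1=\{m\in J:m\ge m_1\},\qquad A=\sup_{m\in J_1}\frac{a_m}{\tau_m^{1+\beta}}.$$
Then $0<A\le A_0$. For $m\in J_1$, apply Lemma 2.5 to $z=Q_mw$, expanded as in (9). Its hypothesis holds because $\langle z,Q_lx\rangle=a_l$ for $l\ge m$, and we get $c_\beta\|Q_mw\|\le A\tau_m^\beta$. Substituting in (13),
$$\frac{a_m}{\tau_m^{1+\beta}}\le\frac{q_{m_1}}{c_\beta}A\qquad\forall m\in J_1.$$
Taking the supremum gives $A\le(q_{m_1}/c_\beta)A<A$, a contradiction. □

For $H=\mathbb R^n$ we recover [14, Theorem 2.4]. By Proposition 2.2 i), the case $\kappa\equiv0$ also covers all quasi-monotone and all Brezis pseudo-monotone bifunctions which satisfy P1–P3 and P5". When $\beta=1$, inequality (7) is automatic.

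## 3. The surjectivity theorem for pre-monotone operators in Hilbert spaces

Let $T:H\to\mathcal P(H)$. We call $\{(x^k,u^k)\}\subset G(T)$ a *test sequence* if $x^k\rightharpoonup x$, $u^k\rightharpoonup u$, and the limits
$$r=\lim\|x^k-x\|,\qquad s=\lim\|u^k-u\|,\qquad d=\lim\langle u^k-u,x^k-x\rangle$$
exist, with $r>0$. We do not require that $u\in T(x)$. With $\kappa$ and $\beta$ as in Section 2, consider the following conditions:

T1: $d\ge-\kappa(r)rs$ for every test sequence.

T2: For each $z\in H$ there are $\ell,\delta>0$ such that $d\ge-\ell r^{1+\beta}$ for every test sequence with $\{x^k\}\subset B(z,\delta)$.

Both conditions are void in $\mathbb R^n$. Monotone operators and their compact perturbations have $d\ge0$. Condition T1 lets the limiting angle between $u^k-u$ and $x^k-x$ be obtuse. Condition T2 holds for every single-valued, locally $\beta$-Hölder map, since then $d=\lim\langle T(x^k)-T(x),x^k-x\rangle$.

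**Theorem 3.1.** *Let $T:H\to\mathcal P(H)$ be pre-monotone, convex-valued and demiclosed, with $D(T)=H$. If* T1 *and* T2 *hold and $\kappa(0^+)<c_\beta$, then $T+\lambda I$ is onto for every $\lambda>0$.*

**Proof.** A pre-monotone operator on a Banach space is locally bounded in the interior of its domain [1]. So $T$ is locally bounded, and its values, being also closed and convex, are weakly compact. Fixing an element of each $T(y)$ in (2), we find a function $\pi:H\to\mathbb R_+$ such that
$$\langle u,y-x\rangle\le\pi(y)\|y-x\|\qquad\forall(x,u)\in G(T),\ \forall y\in H.\tag{14}$$

Suppose that $b$ is not in the range of $T+\lambda I$. Following the proof of [14, Theorem 4.1], take $K=H$ and
$$\Gamma(x)=T(x)+\lambda x-b,\qquad f(x,y)=\max_{a\in\Gamma(x)}\langle a,y-x\rangle.$$
Each $\Gamma(x)$ can be strictly separated from $0$, so $S(f,H)=\emptyset$. We reach a contradiction by verifying the hypotheses of Theorem 2.6.

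P1 is clear, and P3 holds because $f(x,\cdot)$ is convex and continuous. For P2, let $x^k\to x$ and choose $u^k\in T(x^k)$ at which $f(x^k,y)$ is attained. The sequence $\{u^k\}$ is bounded and its weak cluster points lie in $T(x)$. Hence $\limsup f(x^k,y)\le f(x,y)$. Condition P5" holds with $u^k=0$, since (14) gives
$$f(x,0)\le(\pi(0)+\|b\|)\|x\|-\lambda\|x\|^2.$$

For P7, take a ball around $z$ on which $T$ is bounded and T2 applies. Let $\{x^k\}$ be a sequence in this ball drifting to $x$ with defect $r$, and choose $u^k\in T(x^k)$ at which $f(x^k,x)$ is attained. Every subsequence of $\{(x^k,u^k)\}$ contains a test sequence, with $r':=\lim\|x^k-x\|\le r$. Along it,
$$f(x^k,x)\to-d-\lambda r'^2\le\ell r^{1+\beta}.$$
So Proposition 2.2 ii) applies.

It remains to check P6'. Let $x^k,x,r,w^k,w,s$ be as in that condition. The set $L(x^k)-x^k$ is the polar cone of $\Gamma(x^k)$. The convex cone $\mathbb R_+\Gamma(x^k)$ is closed, because $\Gamma(x^k)$ is weakly compact and does not contain $0$. By the bipolar theorem,
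$$w^k=-a^k/\|a^k\|,\qquad\text{where }a^k=u^k+\lambda x^k-b,\quad u^k\in T(x^k).$$
Pass to a subsequence along which $\langle w^k,x^k-x\rangle$ tends to its upper limit $\gamma$ and $\|a^k\|\to c\in[0,\infty]$.

By (14), $\langle a^k,x-x^k\rangle$ is bounded above. So if $c=\infty$, then $\gamma\le0$ and we are done.

If $c<\infty$, we may assume that $\{(x^k,u^k)\}$ is a test sequence with limits $r,s_0,d$, and that $a^k\rightharpoonup a$ and $\|a^k-a\|\to s_1$. Then $s_0\le s_1+\lambda r$, and T1 yields
$$\lim\langle a^k,x-x^k\rangle=-d-\lambda r^2\le\kappa(r)rs_1-(1-\kappa(r))\lambda r^2.\tag{15}$$
If $c=0$, both $s_1$ and the left hand side of (15) vanish, which is impossible since $\kappa(r)<1$. Hence $c>0$ and $s=s_1/c$. Dividing (15) by $c$ gives $\gamma\le\kappa(r)rs$. □

For $H=\mathbb R^n$, Theorem 3.1 is exactly [14, Theorem 4.2].

## 4. Optimality of the threshold

In this section $H$ is the space $\ell_2$ of complex sequences $x=(x_0,x_1,\dots)$, regarded as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}\sum_lx_l\overline{y_l}$. Its standard unit vectors are $e^0,e^1,\dots$ Fix $\beta\in(0,1]$ and put
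$$\varphi(t)=\min\{t,1\}^\beta,\qquad t_l(x)=\sum_{j\ge l}|x_j|^2.$$
With $\operatorname{sg}(\zeta)=\zeta/|\zeta|$ and $\operatorname{sg}(0)=0$, define $\Psi:H\to H$ by
$$\Psi(x)_l=\operatorname{sg}(x_l)\,\big[\varphi(t_l(x))-\varphi(t_{l+1}(x))\big]^{1/2}.$$
Then $t_l(\Psi(x))=\varphi(t_l(x))$ for all $l$. In particular $\|\Psi(x)\|\le1$.

**Lemma 4.1.**

i) *If $x^k\rightharpoonup x$ and $\|x^k-x\|\to r\ge0$, then $\Psi(x^k)$ has a weak limit $p$, and $\|\Psi(x^k)-p\|\to\min\{r,1\}^\beta$. Moreover, $\Psi$ is continuous.*

ii) *For all $x\in H$ and $m\ge0$,*
$$\sum_{l\ge m}|\Psi(x)_l|\,|x_{l+1}|\le c_\beta\min\{t_m(x),1\}^{(1+\beta)/2}.$$

**Proof.** i) We have $t_l(x^k)\to t_l(x)+r^2$ for each $l$. So the bounded sequence $\Psi(x^k)$ converges coordinatewise, hence weakly, to the vector $p$ given by
$$p_l=\operatorname{sg}(x_l)\big[\varphi(t_l(x)+r^2)-\varphi(t_{l+1}(x)+r^2)\big]^{1/2}.\tag{16}$$
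This includes the case $x_l=0$, in which the bracket vanishes. Now $\|\Psi(x^k)\|^2\to\varphi(\|x\|^2+r^2)$, while $\|p\|^2=\varphi(\|x\|^2+r^2)-\varphi(r^2)$. Thus $\|\Psi(x^k)-p\|^2\to\varphi(r^2)$. For $r=0$ we have $p=\Psi(x)$, which proves continuity.

ii) Let $b_l=\min\{t_l(x),1\}$, $\chi(t)=\sqrt\beta\,t^{(\beta-1)/2}$ and $I_l=\int_{b_{l+1}}^{b_l}\chi$. The $l$-th term of the sum vanishes if $b_{l+1}\in\{0,1\}$. Otherwise, since $\chi$ is nonincreasing,
$$|\Psi(x)_l|^2=\int_{b_{l+1}}^{b_l}\chi^2\le\chi(b_{l+1})I_l,\qquad|x_{l+1}|^2=b_{l+1}-b_{l+2}\le\frac{I_{l+1}}{\chi(b_{l+1})}.$$
So the sum is at most
$$\sum_{l\ge m}\sqrt{I_lI_{l+1}}\le\sum_{l\ge m}I_l=\int_0^{b_m}\chi=c_\beta\,b_m^{(1+\beta)/2}.\qquad\square$$

As in Kakutani's example [16], we destroy solvability by means of a shift. Define
$$T(x)=(0,\Psi(x)_0,\Psi(x)_1,\dots),\qquad f(x,y)=\langle T(x)-e^0,y-x\rangle.$$
In the next statement the conditions are read with $\kappa\equiv c_\beta$. For $\beta=1$ this is the value $1$, excluded so far.

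**Theorem 4.2.**

i) *$T$ is single-valued, continuous and pre-monotone, and satisfies* T1 *and* T2*. Nevertheless, $e^0$ is outside the range of $T+\lambda I$ for all $\lambda>0$ if $\beta<1$, and for all $\lambda\in(0,1]$ if $\beta=1$.*

ii) *With $K=H$, the bifunction $f$ satisfies* P1–P3, P5", P6 *and* P7*, but $S(f,H)=\emptyset$.*

**Proof.** i) Since $\|T(x)\|\le1$, inequality (2) holds with $\sigma\equiv2$. Continuity follows from Lemma 4.1 i).

Let $x^k\rightharpoonup x$ and $\|x^k-x\|\to r>0$. By Lemma 4.1 i), $T(x^k)$ has a weak limit $u$, and $\|T(x^k)-u\|\to s=\min\{r,1\}^\beta$. Split the series defining $\langle T(x^k),x^k-x\rangle$ after the coordinate $m$. The first part tends to $0$, so Lemma 4.1 ii) gives
$$\limsup_k|\langle T(x^k),x^k-x\rangle|\le c_\beta\min\{t_m(x)+r^2,1\}^{(1+\beta)/2}+t_{m+1}(x)^{1/2}.$$
Letting $m\to\infty$,
$$\limsup_k|\langle T(x^k),x^k-x\rangle|\le c_\beta\min\{r,1\}^{1+\beta}\le c_\beta rs.\tag{17}$$
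This proves T1, and T2 with $\ell=1$.

Suppose that $T(x)+\lambda x=e^0$, with $\lambda$ as in the statement. Then $x_0=1/\lambda$ and $\lambda x_{l+1}=-\Psi(x)_l$, so that
$$t_0(x)>0,\qquad\lambda^2t_{l+1}(x)=\varphi(t_l(x))\quad(l\ge0).$$
Hence all $t_l(x)$ are positive. They tend to $0$, so $t_{l+1}(x)=\lambda^{-2}t_l(x)^\beta\ge t_l(x)$ for all large $l$. This is absurd.

ii) P1–P3 are clear. Since $\langle T(x)-e^0,e^0\rangle=-1$, we have $f(x,x+e^0)<0$ for all $x$, so there are no solutions. Condition P7 follows from Proposition 2.2 ii), applying (17) to subsequences.

For P5", let $\|x\|>2$. If $x$ were the point of least norm of the half-space $L(x)$, then $T(x)-e^0=-\lambda x$ for some $\lambda>0$. By i), $\lambda>1$, so $\|x\|\le2$, a contradiction. Thus $L(x)$ contains a point of smaller norm.

For P6, with $x^k,x,u,r,s$ as in i), put
$$\tilde u^k=x-\frac{c_\beta r}{s}\,(T(x^k)-u),\qquad\delta_k=\max\{f(x^k,\tilde u^k),0\},\qquad u^k=\tilde u^k+\delta_ke^0.$$
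By (17), $\limsup f(x^k,\tilde u^k)\le c_\beta rs-c_\beta rs=0$, so $\delta_k\to0$. Therefore $u^k\rightharpoonup x$ and $\|u^k-x\|\to c_\beta r$. Finally, $f(x^k,u^k)=f(x^k,\tilde u^k)-\delta_k\le0$. □

So, for every $\beta$, equality cannot be allowed in (7) or in Theorem 3.1. Since $c_\beta\to0$ as $\beta\to0$, it also follows that P7 and T2 cannot be omitted for any constant $\kappa>0$, however small.

The same map $\Psi$ produces operators to which Theorem 3.1 does apply.

**Example 4.3.** Let $\beta<1$, and choose $\omega$ with $0<-\cos\omega<c_\beta$. Let $\widetilde T=\exp(\mathrm i\omega)\Psi+\Phi$, where $\Phi:H\to H$ is any continuous map with relatively compact range. This operator is continuous and bounded, hence pre-monotone.

The term $\Phi$ does not affect the limits $s$ and $d$ of a test sequence. The products $\Psi(x^k)_l\overline{x^k_l}$ and, by (16), $p_l\overline{x_l}$ are real. Hence
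$$d=\cos\omega\,\lim\langle\Psi(x^k)-p,x^k-x\rangle\ge rs\cos\omega\ge-r^{1+\beta}.$$
So T1 holds with $\kappa\equiv-\cos\omega$, T2 holds, and $\widetilde T+\lambda I$ is onto for all $\lambda>0$.

Now take $\Phi=0$, $x=\frac12e^0$ and $x^k=x+re^k$ for $k\ge1$, with $0<r\le\frac12$. Then
$$\Psi(x^k)=\big[(\tfrac14+r^2)^\beta-r^{2\beta}\big]^{1/2}e^0+r^\beta e^k.$$
By strict subadditivity of $t^\beta$, the weak limit of $(\widetilde T+\lambda I)(x^k)$ differs from $(\widetilde T+\lambda I)(x)$. On the other hand, for any $\lambda\ge0$ and small $r$,
$$\lim\langle(\widetilde T+\lambda I)(x^k),x^k-x\rangle=r^{1+\beta}\cos\omega+\lambda r^2<0.$$
Condition (M) requires precisely that the weak limit be the value at $x$ when this limit is nonpositive. So $\widetilde T+\lambda I$ fails (M) for every $\lambda\ge0$, and is therefore neither Brezis pseudo-monotone nor of class $(S)_+$.

Finally, the Kuratowski measures of noncompactness of $\{x^k\}$ and $\{\widetilde T(x^k)\}$ are $\sqrt2\,r$ and $\sqrt2\,r^\beta$. Thus $\widetilde T$ is neither compact nor Lipschitz with respect to this measure.

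## 5. Final remarks

The proof of Theorem 2.6 uses P5" on a single sphere only. It suffices to have one $R>0$ with $K\cap B(0,R)\neq\emptyset$ such that $L(x)$ contains a point of smaller norm for each $x\in K$ with $\|x\|=R$. This sphere is level $0$ of the constraints $\|Q_lx\|\le\tau_l$, and P6' takes over the role of P5" at the other levels.

For single-valued maps which are Lipschitz with respect to a measure of noncompactness, Theorem 3.1 is close to what the continuation method of [13] provides, and we claim no novelty in that case. The contribution here is the treatment of general bifunctions and constraint sets, and the exact threshold for $\beta<1$.

Our results do not contain every known existence theorem. We retain P2 and P3, which several of the works cited in Section 1 relax, and we do not claim that condition (M) implies T1 and T2. Theorem 3.1 requires $D(T)=H$, and says nothing about the maximal pre-monotone operators with smaller domains discussed in [14, Section 7].

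We leave two questions open. The first is whether P7 can be omitted from Theorem 2.6 when $\kappa\equiv0$. The second is which constant replaces $c_\beta$ in spaces such as $\ell_p$, where the orthogonality used in Lemmas 2.3–2.5 is not available.

## References

[1] M. H. Alizadeh, N. Hadjisavvas, M. Roohi: Local boundedness properties for generalized monotone operators, J. Convex Anal. 19 (2012) 49–61.

[2] M. H. Alizadeh, A. N. Iusem, W. Sosa Sandoval: Some recent results on premonotone operators, J. Convex Anal. 31 (2024) 853–866.

[3] M. Bianchi, R. Pini: Coercivity conditions for equilibrium problems, J. Optimization Theory Appl. 124 (2005) 79–92.

[4] E. Blum, W. Oettli: From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994) 123–145.

[5] H. Brezis: Équations et inéquations non linéaires dans les espaces vectoriels en dualité, Ann. Inst. Fourier 18 (1968) 115–175.

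[6] H. Brezis, L. Nirenberg, G. Stampacchia: A remark on Ky Fan's minimax principle, Boll. Unione Mat. Ital., IV. Ser. 6 (1972) 293–300.

[7] J. M. M. Brito, F. Lara, J. Yuan: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm, arXiv:2611.23997 (2026).

[8] F. E. Browder: Fixed point theory and nonlinear problems, Bull. Amer. Math. Soc. 9 (1983) 1–39.

[9] J. Cotrina, Y. García: Existence results for equilibrium problem, arXiv:1701.00152 (2017).

[10] G. Darbo: Punti uniti in trasformazioni a codominio non compatto, Rend. Sem. Mat. Univ. Padova 24 (1955) 84–92.

[11] F. Fakhar, H. R. Hajisharifi, Z. Soltani: Noncoercive and noncontinuous equilibrium problems: existence theorem in infinite dimensional spaces, arXiv:2301.13759 (2023).

[12] K. Fan: A minimax inequality and applications, in: Inequalities III, O. Shisha (ed.), Academic Press, New York (1972) 103–113.

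[13] M. Furi, M. Martelli, A. Vignoli: Contributions to the spectral theory for nonlinear operators in Banach spaces, Ann. Mat. Pura Appl. 118 (1978) 229–294.

[14] A. N. Iusem, G. Kassay, W. Sosa: An existence result for equilibrium problems with some surjectivity consequences, J. Convex Anal. 16 (2009) 807–826.

[15] A. N. Iusem, G. Kassay, W. Sosa: On certain conditions for the existence of solutions of equilibrium problems, Math. Program., Ser. B 116 (2009) 259–273.

[16] S. Kakutani: Topological properties of the unit sphere of a Hilbert space, Proc. Imp. Acad. Tokyo 19 (1943) 269–271.

[17] I. V. Konnov, D. A. Dyabilkin: Nonmonotone equilibrium problems: coercivity conditions and weak regularization, J. Glob. Optim. 49 (2011) 575–587.

[18] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.
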